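# On the Existence and Convergence of the Central Path for Convex Programming: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Zhou proved that every weighted central path of a convex program converges to the corresponding weighted center of the optimal set, provided that the data are analytic, a primal-dual interior point exists, and a mild boundedness condition holds. We give a short self-contained proof of this theorem, including the existence and uniqueness of the path and of the center. The proof is built on one first-order inequality for the barrier problem. Under the boundedness condition and a full rank assumption, the same inequality leads to a short proof of their existence and duality theorem, which does not require analyticity.

## 1 Introduction

The aim of this note is to simplify the proof of the theorem of Monteiro and Zhou [12, Theorem 5.1] on the limit of the weighted central paths of an analytic convex program. We also simplify the proof of the existence theorem [12, Theorem 3.1] on which it rests. Both are proved at full strength.

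For linear programs, convergence of the central path to the analytic center of the optimal set is classical; see Megiddo [11] and Güler et al. [7]. McLinden [10] treated a class of convex programs under strict complementarity, and Monteiro and Zhou replaced that hypothesis by analyticity. McCormick and Witzgall [9] characterized the limit for weakly analytic programs, which need not be differentiable. Cominetti [2] and Champion [1] studied more general penalty trajectories. Related existence results are due to Graña Drummond and Svaiter [6], and Graña Drummond and Peterzil [5] proved convergence for convex semidefinite programs with analytic data. The examples of Gilbert, Gonzaga and Karas [4] show that the path can behave badly when the data are only infinitely differentiable.

Let $f, g_1,\dots,g_p:\mathbf R^n\to\mathbf R$ be convex, let $g=(g_1,\dots,g_p)^T$, and let $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$. Put

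$$X\equiv\{x\in\mathbf R^n\mid Ax=b\},\qquad P\equiv\{x\in X\mid g(x)\le 0\},\qquad P^0\equiv\{x\in X\mid g(x)<0\}.$$

For a weight vector $w\in\mathbf R^p_{++}$ and a parameter $t>0$, the program and its barrier problem are

$$(\mathcal P)\quad \inf\{f(x)\mid x\in P\},\qquad\qquad (\mathcal P(t))\quad \inf\Big\{f(x)-t\sum_{j=1}^p w_j\log|g_j(x)|\ \Big|\ x\in P^0\Big\}.$$

When the solutions $x(t)$ of $(\mathcal P(t))$ exist and are unique, they form the *$w$-central path*. Our proof is based on the inequality

$$t\sum_{j=1}^p w_j\left(\frac{g_j(z)}{g_j(x(t))}-1\right)\le f(z)-f(x(t)),\qquad \forall z\in X, \tag{1}$$

in which $z$ need not be feasible. For feasible $z$, it shows that the path stays bounded as $t\to0$ and has optimal accumulation points. Now translate $x(t)$ by the difference of two optimal solutions and take the result as $z$. For analytic data, the right side vanishes, and so do the terms of the constraints that are active on the whole optimal set. The factor $t$ can then be cancelled. In the limit, what remains certifies that the accumulation point is the unique center.

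This removes much of the preparation needed in [12]. There, three compactness arguments produce solutions of the barrier problem, of $(\mathcal P)$ and of the centering problem (Propositions 3.1 and 4.1 and Lemma 5.3). Uniqueness is proved separately for the path and for the center. Convergence then follows by checking that the translated points are interior feasible, comparing barrier values, and reaching a contradiction in each of two cases. Here only the barrier problem needs an existence proof, one lemma gives both uniqueness statements, and the translated points need no feasibility check. Solvability of $(\mathcal P)$ and of the centering problem comes out of the convergence argument. So do the boundedness of the path and the optimality of its accumulation points, which [12] leaves to the reader. For the existence theorem, the compactness analysis of the dual problem in [12, Lemma 3.5 and Proposition 3.2(b)] is not needed.

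The ingredients are known, and the contribution lies in combining them. The translation device is that of Monteiro and Zhou, and the estimate (2) and the duality gap computation (5) below also come from their paper. Inequality (1) expresses the classical fact that a barrier minimizer minimizes a Lagrangean (Fiacco and McCormick [3]). Identifying the limit through a bounded sum of ratios is the usual method under strict complementarity, in particular in linear programming [10, 7]. The link between such sums and maximizers of sums of logarithms is also known as proportional fairness (Kelly, Maulloo and Tan [8]). Our step-by-step comparison is with [12] only, and we claim no priority over [1, 2, 9] for any individual step.

Section 2 contains the definitions and assumptions. Section 3 proves the existence theorem, and Section 4 proves the main theorem, on convergence. The complete proof of the latter consists of Lemmas 3.1 and 3.2 and Section 4.

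We write $\mathbf R^l_+$ and $\mathbf R^l_{++}$ for the nonnegative and positive orthants and $\mathbf 1$ for the vector of ones. Inequalities, absolute values and the product $u\circ v$ of vectors are taken componentwise, and $g_J\equiv(g_j)_{j\in J}$. The solution set and the value of a problem are $\mathrm{opt}(\cdot)$ and $\mathrm{val}(\cdot)$. An empty sum is zero.

## 2 Notation and Assumptions

This section fixes the terminology, which agrees with that of [12]. The Lagrangean and the dual function are

$$\mathcal L(x,y,s)\equiv f(x)+y^T(b-Ax)+s^Tg(x),\qquad L(y,s)\equiv\inf_{x\in\mathbf R^n}\mathcal L(x,y,s).$$

The interior feasible sets of the Lagrangean dual, the Wolfe dual and the primal-dual pair are

$$\begin{aligned}
D_L^0&\equiv\{(y,s)\in\mathbf R^m\times\mathbf R^p_{++}\mid L(y,s)>-\infty\},\\
D_W^0&\equiv\{(y,s)\in D_L^0\mid L(y,s)=\mathcal L(x,y,s)\text{ for some }x\in\mathbf R^n\},\\
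PD^0&\equiv\{(x,y,s)\in P^0\times D_L^0\mid L(y,s)=\mathcal L(x,y,s)\}.
\end{aligned}$$

For $w\in\mathbf R^p_{++}$, let $S_w\equiv\{(x,y,s)\in PD^0\mid |g(x)|\circ s=w\}$ and

$$p_w(x)\equiv f(x)-\sum_{j=1}^p w_j\log|g_j(x)|,\qquad d_w(y,s)\equiv L(y,s)+\sum_{j=1}^p w_j\log s_j .$$

Problem $(\mathcal P^w)$ is to minimize $p_w$ over $P^0$, so that $(\mathcal P(t))$ is $(\mathcal P^{tw})$. Problems $(\mathcal D_L^w)$ and $(\mathcal D_W^w)$ are to maximize $d_w$ over $D_L^0$ and $D_W^0$, respectively.

Each result below specifies which of the following hypotheses of [12] it uses.

**Assumptions:**

(A) $\mathrm{rank}(A)=m$.

(B) The set $\{x\in P\mid g(x)\ge-\alpha\mathbf 1,\ f(x)\le\beta\}$ is bounded whenever $\alpha>0$ and $\beta\in\mathbf R$.

(C) $PD^0\ne\emptyset$.

(D) Each of $f,g_1,\dots,g_p$ is real analytic on $\mathbf R^n$.

Finally, let $\psi(r)\equiv r-1-\log r$ for $r>0$. This function is nonnegative and vanishes only at $r=1$.

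## 3 Existence of the Central Path and Duality

In this section we characterize the solvability of the barrier problem. The data are convex, but need not be analytic or differentiable.

**Theorem 3.1** ([12, Theorem 3.1]) *Let Assumptions (A) and (B) hold and let $w\in\mathbf R^p_{++}$. The following conditions are equivalent:*

*(a) $P^0\neq\emptyset$ and $D_W^0\ne\emptyset$;*

*(b) $P^0\neq\emptyset$ and $D_L^0\ne\emptyset$;*

*(c) $\mathrm{opt}(\mathcal P^w)\ne\emptyset$;*

*(d) $S_w\ne\emptyset$;*

*(e) $PD^0\ne\emptyset$;*

*(f) $\mathrm{opt}(\mathcal D_L^w)\ne\emptyset$.*

*When they hold, so do the following:*

*(i) $\mathrm{opt}(\mathcal D_L^w)=\mathrm{opt}(\mathcal D_W^w)$, and all points $(y,s)$ of this set have the same $s$. If $f$ and $g$ are differentiable, the set is a single point.*

*(ii) $S_w=\mathrm{opt}(\mathcal P^w)\times\mathrm{opt}(\mathcal D_L^w)$.*

*(iii) For each $(\bar y,\bar s)\in\mathrm{opt}(\mathcal D_L^w)$, the solutions of $(\mathcal P^w)$ are exactly the points $x\in P$ that satisfy $|g(x)|\circ\bar s=w$ and minimize $\mathcal L(\cdot,\bar y,\bar s)$ over $\mathbf R^n$.*

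*(iv) $\mathrm{val}(\mathcal D_L^w)=\mathrm{val}(\mathcal D_W^w)=\mathrm{val}(\mathcal P^w)-\sum_{j=1}^p w_j(1-\log w_j)$.*

We give the proof after three lemmas. The first produces a barrier minimizer.

**Lemma 3.1** *Let Assumption (B) hold, and let $P^0$ and $D_L^0$ be nonempty. Then $K_\beta\equiv\{x\in P\mid f(x)\le\beta\}$ is compact for every $\beta\in\mathbf R$, and $\mathrm{opt}(\mathcal P^w)\neq\emptyset$ for every $w\in\mathbf R^p_{++}$.*

**Proof.** Take $(y,s)\in D_L^0$ and put $\tau=L(y,s)$. For $x\in P$ we have $\tau\le\mathcal L(x,y,s)=f(x)-s^T|g(x)|$, so

$$|g_j(x)|\le (f(x)-\tau)/s_j,\qquad j=1,\dots,p. \tag{2}$$

Thus $g$ is bounded on the closed set $K_\beta$, which is therefore compact by (B).

The function $F(x)\equiv e^{-f(x)}\prod_j|g_j(x)|^{w_j}$ is continuous on $P$. It equals $e^{-p_w(x)}$ on $P^0$ and vanishes on $P\setminus P^0$. By (2),

$$F(x)\le e^{-f(x)}\prod_{j=1}^p\big((f(x)-\tau)/s_j\big)^{w_j},\qquad\forall x\in P,$$

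and the right side tends to $0$ as $f(x)\to+\infty$. Given $x^0\in P^0$, we can therefore choose $\beta$ so that $F<F(x^0)$ on $P\setminus K_\beta$. Then $x^0\in K_\beta$, and a maximizer of $F$ over the compact set $K_\beta$ maximizes $F$ over $P$. It lies in $P^0$ because $F(x^0)>0$, and so it solves $(\mathcal P^w)$. ∎

The second lemma is the inequality announced in the introduction.

**Lemma 3.2** *If $w\in\mathbf R^p_{++}$ and $x\in\mathrm{opt}(\mathcal P^w)$, then*

$$\sum_{j=1}^p w_j\left(\frac{g_j(z)}{g_j(x)}-1\right)\le f(z)-f(x),\qquad\forall z\in X. \tag{3}$$

**Proof.** Put $r_j=g_j(z)/g_j(x)$ and $x_\lambda=x+\lambda(z-x)$ for $0<\lambda<1$. Convexity gives $g_j(x_\lambda)\le g_j(x)\,[1+\lambda(r_j-1)]$. For small $\lambda$ all the brackets are positive, so $x_\lambda\in P^0$ and

$$0\le p_w(x_\lambda)-p_w(x)\le\lambda\,(f(z)-f(x))-\sum_{j=1}^p w_j\log[1+\lambda(r_j-1)].$$

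Divide by $\lambda$ and let $\lambda\downarrow0$. ∎

The third lemma is a standard theorem of the alternative (compare [13, Theorem 21.2]) and is not used in Section 4. We derive it from the separation theorem in this form: if a nonempty convex set $U\subseteq\mathbf R^N$ does not contain the origin, then some $c\ne0$ satisfies $c^Tv\ge0$ for all $v\in U$ [13, Theorem 11.3].

**Lemma 3.3** *Let Assumption (A) hold, and let $h:\mathbf R^n\to\mathbf R^l$ have convex components. If no $x\in X$ satisfies $h(x)<0$, then there are $y\in\mathbf R^m$ and $0\ne\sigma\in\mathbf R^l_+$ such that*

$$y^T(b-Ax)+\sigma^Th(x)\ge0,\qquad\forall x\in\mathbf R^n. \tag{4}$$

**Proof.** The set $\{(b-Ax,u)\mid x\in\mathbf R^n,\ u>h(x)\}$ is nonempty and convex and omits the origin. Hence some $(y,\sigma)\ne0$ satisfies $y^T(b-Ax)+\sigma^Tu\ge0$ whenever $u>h(x)$. Letting $u_i\to+\infty$ gives $\sigma_i\ge0$, and letting $u\downarrow h(x)$ gives (4). By (A), the vector $b-Ax$ ranges over all of $\mathbf R^m$, so $\sigma=0$ would force $y=0$. Thus $\sigma\neq0$. ∎

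**Proof of Theorem 3.1:** The inclusions $S_w\subseteq PD^0\subseteq P^0\times D_W^0\subseteq P^0\times D_L^0$ give $(d)\Rightarrow(e)\Rightarrow(a)\Rightarrow(b)$, and Lemma 3.1 gives $(b)\Rightarrow(c)$. Three steps remain.

$[(c)\Rightarrow(d)]$ Let $x$ solve $(\mathcal P^w)$ and put $s_j=w_j/|g_j(x)|$. Then (3) says that the convex function

$$h(z)\equiv f(z)-f(x)+s^T(g(z)-g(x))$$

is nonnegative on $X$. Apply Lemma 3.3 with $l=1$, and scale so that $\sigma=1$. Inequality (4) becomes $\mathcal L(z,y,s)\ge\mathcal L(x,y,s)$ for all $z\in\mathbf R^n$. Hence $(x,y,s)\in S_w$.

$[(d)\Rightarrow(f)$ and (i)–(iv)$]$ Put $\kappa=\sum_j w_j(1-\log w_j)$. Expanding the definitions shows that, on $P^0\times D_L^0$,

$$p_w(x)-d_w(y,s)=\kappa+\big[\mathcal L(x,y,s)-L(y,s)\big]+\sum_{j=1}^p w_j\,\psi\!\left(\frac{s_j|g_j(x)|}{w_j}\right). \tag{5}$$

The right side is at least $\kappa$, with equality exactly on $S_w$. Since $S_w\ne\emptyset$, the left side has minimum $\kappa$, and $S_w$ is its set of minimizers. The variables $x$ and $(y,s)$ are separated on the left, so this set is also $\mathrm{opt}(\mathcal P^w)\times\mathrm{opt}(\mathcal D_L^w)$. This proves (f), (ii) and $\mathrm{val}(\mathcal P^w)-\mathrm{val}(\mathcal D_L^w)=\kappa$. Fixing $(\bar y,\bar s)$ in (ii) gives (iii), because $x\in P$ and $|g(x)|\circ\bar s=w$ imply $x\in P^0$.

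By (ii), $\emptyset\ne\mathrm{opt}(\mathcal D_L^w)\subseteq D_W^0\subseteq D_L^0$, so the two dual problems have the same value and the same solutions. Fix $x\in\mathrm{opt}(\mathcal P^w)$. Again by (ii), every dual solution $(y,s)$ has $s_j=w_j/|g_j(x)|$. For differentiable data it also satisfies $A^Ty=\nabla f(x)+\sum_j s_j\nabla g_j(x)$, which determines $y$ by (A). This completes (i) and (iv).

$[(f)\Rightarrow(b)]$ Let $(\bar y,\bar s)$ solve $(\mathcal D_L^w)$, so that $D_L^0\ne\emptyset$. If $P^0$ were empty, Lemma 3.3 with $h=g$ would give $y$ and $0\ne\sigma\ge0$ with $L(\bar y+y,\bar s+\sigma)\ge L(\bar y,\bar s)$. Then $d_w(\bar y+y,\bar s+\sigma)>d_w(\bar y,\bar s)$, contrary to optimality. ∎

## 4 Limiting Behavior of the Central Path

In this section we prove the main theorem, using only Lemmas 3.1 and 3.2 from Section 3. Let

$$B\equiv\{j\mid g_j(x)<0\text{ for some }x\in\mathrm{opt}(\mathcal P)\},\qquad O_B\equiv\{x\in\mathrm{opt}(\mathcal P)\mid g_B(x)<0\}.$$

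For $j\notin B$, the function $g_j$ vanishes on $\mathrm{opt}(\mathcal P)$. The set $O_B$ is convex, and it is nonempty whenever $\mathrm{opt}(\mathcal P)$ is. Indeed, if $B=\emptyset$ the two sets coincide. Otherwise, choose for each $j\in B$ an optimal solution at which $g_j<0$; by convexity, the average of these points lies in $O_B$.

The *$w$-center* of $\mathrm{opt}(\mathcal P)$ is the solution of

$$(\mathcal C)\qquad\max\Big\{\sum_{j\in B}w_j\log|g_j(x)|\ \Big|\ x\in O_B\Big\}.$$

If $\mathrm{opt}(\mathcal P)$ is a single point, then that point is the center, as in [12]. In general, the existence and uniqueness of the center are part of the theorem.

**Theorem 4.1** ([12, Theorem 5.1, with Lemmas 5.1 and 5.3]) *Let Assumptions (B), (C) and (D) hold and let $w\in\mathbf R^p_{++}$. Then $(\mathcal P(t))$ has a unique solution $x(t)$ for every $t>0$, problem $(\mathcal C)$ has a unique solution $x^*$, and $x(t)\to x^*$ as $t\downarrow0$.*

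Two lemmas precede the proof. Analyticity enters only through the first, which is well known (compare [13, Corollary 8.6.1]).

**Lemma 4.1** *If an analytic convex function $h:\mathbf R^n\to\mathbf R$ is constant on a segment $[a,a+d]$, then $h(x+\lambda d)=h(x)$ for all $x\in\mathbf R^n$ and $\lambda\in\mathbf R$.*

**Proof.** The analytic function $\lambda\mapsto h(a+\lambda d)$ is constant on $[0,1]$, and hence on $\mathbf R$. For any $x$, convexity gives

$$h(a)=h(a+\lambda d)\ge h(x)+\nabla h(x)^T(a-x+\lambda d),\qquad\forall\lambda\in\mathbf R.$$

This forces $\nabla h(x)^Td=0$. By convexity again, $h(x+\lambda d)\ge h(x)$ for all $x$ and $\lambda$. Replacing $(x,\lambda)$ by $(x+\lambda d,-\lambda)$ gives the reverse inequality. ∎

The second lemma shows that an inequality of the form (3) certifies both optimality and uniqueness.

**Lemma 4.2** *Let Assumptions (B) and (D) hold, and let $w\in\mathbf R^p_{++}$ and $J\subseteq\{1,\dots,p\}$. Let $Z\subseteq P$ be a convex set on which $g_j<0$ for $j\in J$ and $g_j=0$ for $j\notin J$. If $x\in Z$ satisfies*

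$$\sum_{j\in J}w_j\left(\frac{g_j(z)}{g_j(x)}-1\right)\le f(z)-f(x),\qquad\forall z\in Z, \tag{6}$$

*then $x$ is the unique minimizer over $Z$ of $q\equiv f-\sum_{j\in J}w_j\log|g_j|$.*

**Proof.** By (6),

$$q(z)-q(x)\ge\sum_{j\in J}w_j\,\psi\!\left(\frac{g_j(z)}{g_j(x)}\right)\ge0,\qquad\forall z\in Z.$$

Thus $x$ is a minimizer. Moreover, every minimizer $z$ has $g(z)=g(x)$, and hence $f(z)=f(x)$. Suppose that $z\ne x$ is a minimizer. Since $q$ is convex on $Z$, every point of $[x,z]$ is a minimizer. So $f$ and $g$ are constant on this segment and, by Lemma 4.1, on the line through it. That line lies in $P$, which contradicts (B). ∎

**Proof of Theorem 4.1:** By (C), the sets $P^0$ and $D_L^0$ are nonempty. We apply the lemmas first with weight $tw$. Lemma 3.1 gives a solution $x(t)$ of $(\mathcal P(t))$, Lemma 3.2 shows that it satisfies (1), and Lemma 4.2 with $J=\{1,\dots,p\}$ and $Z=P^0$ shows that it is unique.

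For $z\in P$ the ratios in (1) are nonnegative, so

$$f(x(t))\le f(z)+t\sum_{j=1}^pw_j,\qquad\forall z\in P. \tag{7}$$

Hence $\{x(t)\mid 0<t\le1\}$ lies in one of the compact sets $K_\beta$ of Lemma 3.1. Let $\bar x=\lim_k x(t_k)$, with $t_k\downarrow0$, be any accumulation point. By (7), $\bar x\in\mathrm{opt}(\mathcal P)$. In particular, $O_B\ne\emptyset$.

Take any $z\in O_B$ and put $d=z-\bar x$, so that $Ad=0$. The segment $[\bar x,z]$ lies in $\mathrm{opt}(\mathcal P)$, where $f$ and the $g_j$ with $j\notin B$ are constant. By Lemma 4.1, each of these functions has the same value at $x(t)+d$ as at $x(t)$. Inequality (1), applied at the point $x(t)+d\in X$, therefore reduces to

$$\sum_{j\in B}w_j\,\frac{g_j(x(t)+d)}{g_j(x(t))}\le\sum_{j\in B}w_j,\qquad\forall t>0. \tag{8}$$

Along $t_k$, the numerators tend to $g_j(z)<0$, while the denominators are negative and tend to $g_j(\bar x)$. Each ratio thus has a limit in $(0,+\infty]$, which is infinite exactly when $g_j(\bar x)=0$. Since (8) excludes an infinite limit, we obtain $\bar x\in O_B$ and

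$$\sum_{j\in B}w_j\left(\frac{g_j(z)}{g_j(\bar x)}-1\right)\le0=f(z)-f(\bar x).$$

As $z\in O_B$ was arbitrary, Lemma 4.2 applies with $J=B$ and $Z=O_B$. Because $f$ is constant on $O_B$, it says that $\bar x$ is the unique solution $x^*$ of $(\mathcal C)$. The path is bounded as $t\downarrow0$ and has no accumulation point other than $x^*$, so it converges to $x^*$. ∎

We close with a remark on the hypotheses. The proof of Theorem 4.1 does not use (A), and it uses (C) only through $P^0\ne\emptyset$ and $D_L^0\ne\emptyset$. Also, any subgradient can replace $\nabla h(x)$ in Lemma 4.1. The same proof therefore works when (D) is weakened to the requirement that each of $f,g_1,\dots,g_p$ be constant on every line on which it is constant along a segment of positive length. This is the flatness condition of [12, Definition 3.1]; convergence in this nonsmooth setting is due to McCormick and Witzgall [9].
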